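\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=\textup{(\roman*)},noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Metrizing Weak Convergence at the Optimal Rate:\\ When Does a Best Kernel Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the metric spaces on which the maximum mean discrepancy (MMD) of a single kernel controls weak convergence as well as that of any other bounded kernel, at every target distribution, up to logarithmic factors. A complete separable metric space carries such a kernel if and only if its metric is of negative type up to logarithms. The kernel is then explicit, and its rate at each target is given by a formula in the covering numbers of that target. For separable Banach spaces we obtain a dichotomy. Subspaces of $L^0$, such as Hilbert spaces and $L^p$ with $p\le2$, have an optimal kernel. On all the others, including $C[0,1]$ and $L^p$ with $p>2$, every bounded kernel is arbitrarily slow at some target, along a sequence of accuracies at which another kernel has an almost linear rate.
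\end{abstract}

\section{Introduction}

A maximum mean discrepancy (MMD) compares two probability measures through the distance $d_k(P,Q)$ between their embeddings in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. If $k$ is bounded by $1$, then $d_k$ can be estimated from $N$ samples with error $O(N^{-1/2})$ on any input space \citep{gretton12}. This has made MMDs a standard tool for testing, for fitting generative models and for assessing samplers. In each of these tasks, a small MMD is taken as evidence that an approximation $Q$ is close to a target $P$. The minimal justification for doing so is that $k$ \emph{metrizes weak convergence}: $d_k(Q_n,P)\to0$ exactly when $Q_n\to P$ weakly.

This property does not rank kernels, and it does not say what a given value of the MMD implies. Let $W$ be the Wasserstein distance for the metric of the input space truncated at $1$. It is equivalent to the bounded Lipschitz metric and metrizes weak convergence. What an MMD of size $\delta$ guarantees about $W$ is the \emph{modulus}
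\[
\omega_k(P,\delta):=\sup\{W(Q,P): d_k(Q,P)\le\delta\}.
\]
A bounded continuous kernel metrizes weak convergence if and only if $\omega_k(P,\delta)\to0$ as $\delta\to0$ for all $P$. The kernel is usually chosen without knowing $P$, so we ask:
\begin{quote}
On which spaces does one kernel metrize weak convergence as fast as every other kernel, at every target?
\end{quote}
To put all kernels on the same statistical footing, we normalize them by $k(x,x)\le1$. We write $L=L(\delta):=\log(e/\delta)$.

\begin{definition}
A kernel $k$ is \emph{optimal} if, for every kernel $\kappa$ and every target $P$, there are $C,a<\infty$ such that
\[
\omega_k(P,\delta)\le C\,L(\delta)^a\,\omega_\kappa(P,\delta)\qquad\text{for all }\delta\in(0,1].
\]
It is \emph{uniformly optimal} if $C$ and $a$ can be chosen independently of $\kappa$ and $P$.
\end{definition}

The competitor $\kappa$ may be discontinuous and may be designed for $P$. No regularity is assumed of $P$ or $Q$.

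\subsection{Earlier results, contributions and outline}

The qualitative theory starts with \citet{guilbart78}, who constructed metrizing kernels on every separable metric space. \citet{sri10} and \citet{sri16} gave sufficient conditions that cover the usual kernels on $\R^D$. Our starting point is the following characterization.

\begin{theorem}[\citealp{simon23}]\label{thm:source}
Let $k$ be a bounded continuous kernel on a locally compact Hausdorff space, whose RKHS functions vanish at infinity. If the space is compact, $k$ metrizes weak convergence if and only if it separates the regular probability measures. Otherwise, it does so if and only if it separates all finite signed regular measures.
\end{theorem}

The obstruction in the second case is that mass spread over many distant points is almost invisible to the MMD. \citet{barp24} study the qualitative question for a fixed target.

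On the quantitative side, \citet{vayer23} show that a bound $W\le Cd_k^{\gamma}$ for all measures on a ball of $\R^D$ forces $\gamma\le2/D$, and they prove H\"older bounds for regular densities. \citet{modeste24} and \citet{colasanto26} compare energy distances with Wasserstein distances on $\R^D$. \citet{pegoraro26} constructs Fourier families of kernels that realize the attainable power moduli for worst-case errors. To our knowledge, neither the best modulus at an arbitrary target nor the existence of one kernel attaining it at all targets had been determined.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, answers the question on all complete separable metric spaces. With $\rho$ the truncated metric, an optimal kernel exists if and only if some map $\varphi$ into a Hilbert space satisfies
\begin{equation}\label{eq:NT}
c\,\frac{\rho(x,y)}{\log^b(e/\rho(x,y))}\le\|\varphi(x)-\varphi(y)\|^2\le\rho(x,y)\qquad(x\ne y)
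\end{equation}
for some $c>0$ and $b\ge0$. We then say that the metric is \emph{of negative type up to logarithms}. On the way, we compute the best modulus at every target of every space, up to logarithms (Theorem~\ref{thm:rate}). When the metric $d$ is itself of negative type, as in $\R^D$, a Hilbert space or $L^1$, the kernel
\begin{equation}\label{eq:explicit}
k(x,y)=\sum_{j\ge1}\frac{\exp\big(-2^j\sqrt{d(x,y)}\big)}{j(j+1)}
\end{equation}
is uniformly optimal with absolute constants. Theorem~\ref{thm:uniform} identifies the spaces on which every kernel is arbitrarily slower than the best one at some target, and Corollary~\ref{cor:banach} deduces the dichotomy for Banach spaces.

Several tools come from elsewhere. Covering numbers with outliers and multiscale transport bounds go back to \citet{dudley69}; see also \citet{weed19}. Random partitions were used to estimate transport costs by \citet{charikar02} and \citet{indyk03}, and to represent Laplace kernels by \citet{rahimi07} and \citet{oreilly22}. Our converse is modelled on the theorem of \citet{akr18} that a norm with small distance sketches embeds into $L^p$ for $p<1$. Like them, we use the duality between embeddings and Poincar\'e inequalities \citep{llr95}. They use information complexity and the linear structure, whereas we run a random walk, which is possible in any metric space. See \citet{khot19} for the sketching problem in general metric spaces.

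\paragraph{Outline.}
Section~\ref{sec:rate} finds the best rate when the kernel may depend on the target. Section~\ref{sec:suff} shows that \eqref{eq:NT} is sufficient for one kernel to attain it everywhere, and Section~\ref{sec:nec} that it is necessary. Section~\ref{sec:general} treats the spaces without an optimal kernel.

\subsection{Notation and reminders}

\paragraph{Spaces and measures.}
$(\X,d)$ is a complete separable metric space with at least two points. After rescaling, we assume that some two points are at distance at least $1$. Distances, balls and Lipschitz constants refer to $\rho:=\min(1,d)$. Measures are Borel, $\mu(f):=\int f\dd\mu$, and $\TV(P,Q):=(P-Q)_+(\X)$. By Kantorovich--Rubinstein duality,
\[
W(P,Q):=\inf_{X\sim P,\,Y\sim Q}\E\rho(X,Y)=\sup\{P(f)-Q(f): f:\X\to[0,1]\text{ is $1$-Lipschitz}\}.
\]
Constants $C$ may change from line to line and are absolute unless stated otherwise.

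\paragraph{Kernels.}
A \emph{kernel} is a real, Borel, positive definite function $k$ on $\X\times\X$ with $k(x,x)\le1$. The embedding $f_\mu$ of a finite signed measure $\mu$ is the RKHS element representing $f\mapsto\mu(f)$. Thus $\|f_\mu\|^2=\mu\otimes\mu(k)\le|\mu|(\X)^2$ and $d_k(P,Q):=\|f_P-f_Q\|$. The square $d_k^2$ is linear in $k$. Both $d_k$ and $W$ are homogeneous functions of $P-Q$, so replacing $Q$ by $P+(Q-P)/\lambda$ gives
\begin{equation}\label{eq:scale}
\omega_k(P,\lambda\delta)\le\lambda\,\omega_k(P,\delta)\qquad(\lambda\ge1).
\end{equation}

\paragraph{Negative type.}
Let $\N$ be the set of functions $\psi(x,y)=\|\varphi(x)-\varphi(y)\|^2$, where $\varphi$ maps $\X$ into a Hilbert space. They are said to be \emph{of negative type}. By \citet{schoenberg38}, they are the symmetric functions that vanish on the diagonal and satisfy $\sum a_ia_j\psi(x_i,x_j)\le0$ whenever $\sum a_i=0$. Hence $\N$ is a convex cone, it is closed under pointwise limits, and membership can be checked on finite sets. It contains $\|p(x)-p(y)\|_1$ for every $p:\X\to\ell^1$, and it contains $1-e^{-\psi}$ for every $\psi\in\N$. We put $\N_\rho:=\{\psi\in\N:\psi\le\rho\}$.

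\section{Best rate when the kernel may depend on the target}\label{sec:rate}

For $r,\delta\in(0,1]$, with $S$ ranging over the finite non-empty subsets of $\X$, define
\[
\tau_P(r,\delta):=\inf_S\Big\{\delta\sqrt{|S|}+P\big(\rho(\cdot,S)>r\big)\Big\},\qquad
\Phi_P(\delta):=\sup_{0<r\le1}r\,\tau_P(r,\delta).
\]
Both quantities lie in $[\delta,2]$ and are non-decreasing in $\delta$.

\begin{theorem}\label{thm:rate}
Let $P$ be any probability measure on $\X$.
\begin{enumerate}
\item Every kernel $\kappa$ satisfies $\omega_\kappa(P,\delta)\ge\Phi_P(\delta)/48$ for all $\delta\in(0,1]$.
\item Some kernel $\kappa_P$ satisfies $\omega_{\kappa_P}(P,\delta)\le CL^{5/2}\Phi_P(\delta)$ for all $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}

The rate $\Phi_P$ reflects both dimension and tails. If the balls of radius $r\le1$ centred on the support of $P$ have mass of order $r^s$, then $\Phi_P(\delta)\asymp\delta^{\min(1,2/s)}$. If $P$ has a density of order $(1+|x|)^{-1-\beta}$ on $\R$, then $\Phi_P(\delta)\asymp\delta^{2\beta/(2\beta+1)}$. Part (i) is a quantitative form of the obstruction behind Theorem~\ref{thm:source}: a well spread part of $P$ can be replaced by a small sample with little effect on the MMD.

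\begin{proof}
(i) Some point $z$ has $W(P,\delta_z)\ge1/2$, because two points are at distance $1$. The measure $Q=P+\frac\delta2(\delta_z-P)$ shows that $\omega_\kappa(P,\delta)\ge\delta/4$. Fix $r$ and let $\tau:=\tau_P(r,\delta)$. We must show that $\omega_\kappa(P,\delta)\ge r\tau/48$, so we may assume that $\tau\ge4\delta$.

Put $a:=\delta^2/\tau\le\tau/16$. In this proof, a ball is an open ball of radius $r/3$. Among the measures $0\le\mu\le P$ that give mass at most $a$ to every ball, choose one whose total mass is within $a/4$ of the supremum. Call a ball \emph{loaded} if its $\mu$-mass is at least $a/2$, and let $U$ be the union of the loaded balls. Then $(P-\mu)(U^c)\le a/4$. Indeed, we could otherwise add to $\mu$ a part of $(P-\mu)|_{U^c}$ with mass in $(a/4,a/2]$ and violate no constraint.

A maximal disjoint family of loaded balls has at most $2\mu(\X)/a$ members, and $U$ lies within distance $r$ of their centres. Taking these centres for $S$, or any single point if there are none, gives
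\[
\tau\le\max\Big(\delta,\sqrt{2\tau\mu(\X)}\Big)+\mu(\X)+\tau/64.
\]
This forces $\mu(\X)\ge\tau/8$. Scale $\mu$ down so that $\mu(\X)=\tau/8$.

Let $m:=\lfloor\tau^2/(16\delta^2)\rfloor\ge\tau^2/(32\delta^2)$. Draw $x_1,\dots,x_m$ independently from $\mu/\mu(\X)$ and set
\[
Q:=P-\mu+\frac{\tau}{8m}\sum_{i=1}^m\delta_{x_i}.
\]
Then $\E\,d_\kappa(Q,P)^2\le(\tau/8)^2/m\le\delta^2$, so some sample has $d_\kappa(Q,P)\le\delta$. For this sample, the function $f=\rho(\cdot,\{x_1,\dots,x_m\})$ yields
\[
W(Q,P)\ge P(f)-Q(f)=\mu(f)\ge\frac r3\Big(\frac\tau8-ma\Big)\ge\frac{r\tau}{48}.
\]

(ii) Let $r_j:=4^{-j}$ and fix $J\ge1$. For $0\le j\le J$, choose $S_j$ with
\[
r_J\sqrt{|S_j|}+P\big(\rho(\cdot,S_j)>r_j\big)\le2\Phi_P(r_J)/r_j.
\]
Let $g_j(z)$ be the nearest point of $S_j$ if $\rho(z,S_j)\le2r_j$, with ties broken in a fixed order, and let $g_j(z):=z$ otherwise. Put $T_{J+1}:=\mathrm{id}$ and $T_j:=g_j\circ T_{j+1}$. Since $\rho(x,T_{j+1}x)\le\sum_{i>j}2r_i\le r_j$, we have $T_jx\in S_j$ whenever $\rho(x,S_j)\le r_j$. Define $\kappa_{J,j}(x,y):=\mathbf 1\{T_jx=T_jy\in S_j\}$. By the Cauchy--Schwarz inequality, the image measures under $T_j$ satisfy
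\[
\TV(T_jP,T_jQ)\le\sqrt{|S_j|}\;d_{\kappa_{J,j}}(P,Q)+P\big(\rho(\cdot,S_j)>r_j\big).
\]

Now let $\kappa_P:=\sum_{J\ge1}(J+1)^{-3}\sum_{j=0}^J\kappa_{J,j}$, which is a kernel. Suppose that $d_{\kappa_P}(Q,P)\le\delta$, and take $J$ with $r_J<\delta\le4r_J$. The last two displays give $\TV(T_jP,T_jQ)\le8(J+1)^{3/2}\Phi_P(\delta)/r_j$. Write a $1$-Lipschitz function $f:\X\to[0,1]$ as
\[
f=(f-f\circ T_J)+\sum_{j=1}^J(f\circ T_j-f\circ T_{j-1})+f\circ T_0.
\]
The first term is bounded by $2r_J$. The $j$-th term of the sum is a function of $T_jx$ bounded by $8r_j$, and the last term is a function of $T_0x$ bounded by $r_0$. Hence
\[
W(Q,P)\le4r_J+\sum_{j=0}^J16r_j\TV(T_jP,T_jQ)\le CL^{5/2}\Phi_P(\delta).\qedhere
\]
\end{proof}

\section{Sufficient condition for an optimal kernel}\label{sec:suff}

The kernel $\kappa_P$ is built from $P$. We now show that a function of negative type makes this knowledge unnecessary. For $\psi\in\N$ and $s>0$, define the positive definite functions
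\[
\ell_s:=\exp\big(-s\sqrt\psi\big),\qquad k_\psi:=\sum_{j\ge1}\frac{\ell_{2^j}}{j(j+1)}.
\]
In this section we assume that $\min(1,\psi)\le\rho$. The associated map $\varphi$ is then continuous, so we can take it to have values in $\ell^2$, and $k_\psi$ is a continuous kernel.

\begin{theorem}\label{thm:suff}
Let $\psi\in\N$ satisfy $\min(1,\psi)\le\rho$, and let $\delta\in(0,1]$. If $d_{k_\psi}(P,Q)\le\delta$, then $P$ and $Q$ have a coupling $(X,Y)$ with
\[
\E\min\big(1,\psi(X,Y)\big)\le CL^5\,\Phi_P(\delta).
\]
\end{theorem}

\begin{corollary}\label{cor:suff}
If $\psi(x,y)=\|\varphi(x)-\varphi(y)\|^2$ satisfies \eqref{eq:NT}, then $k_\psi$ is uniformly optimal, with exponent $a=5+b$. If $d\in\N$, the kernel \eqref{eq:explicit} satisfies
\begin{equation}\label{eq:opt}
\Phi_P(\delta)/48\le\omega_k(P,\delta)\le CL^5\,\Phi_P(\delta)\qquad\text{for all $P$ and all }\delta\in(0,1].
\end{equation}
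\end{corollary}

The constant in \eqref{eq:opt} does not depend on the space, and in particular not on its dimension. Condition \eqref{eq:NT} also holds, with $b=0$, on every doubling metric space, since the square root of a doubling metric has a bi-Lipschitz Euclidean embedding \citep{assouad83}.

The proof rests on one coupling that is good at many scales at once. Write $D:=\sqrt\psi$, which is a pseudometric.

\begin{lemma}\label{lem:coupling}
Let $\Sigma\subset(0,\infty)$ be finite. Any $P$ and $Q$ have a coupling $(X,Y)$ such that, for all $s\in\Sigma$, $\lambda\ge1$, $t>0$ and finite non-empty $S\subset\X$,
\[
\Pr\Big[D(X,Y)>t+\tfrac1{\lambda s}\Big]\le e\sqrt{|S|}\;d_{\ell_s}(P,Q)+2P\Big(D(\cdot,S)>\tfrac1{\lambda s}\Big)+2e^{-\lambda^2/\pi}+|S|e^{1-st}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
\emph{Random partitions.} Let $G=(G_i)$ have independent centred Gaussian coordinates of variance $\pi/2$. Put $g(x):=\sum_iG_i\varphi_i(x)$, or $0$ if the series diverges. For fixed $x,y$, the variable $g(x)-g(y)$ has the law of $D(x,y)G_1$, and $\E|G_1|=1$.

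Let $\Pi$ be a Poisson process of triples $(G,v,u)\in\R^{\mathbb N}\times\R\times(0,\infty)$, with intensity the law of $G$ times Lebesgue measure in $(v,u)$. Each triple cuts $\X$ into $\{g>v\}$ and $\{g\le v\}$. The cuts with $u\le s$ are the \emph{$s$-cuts}, and they partition $\X$ into \emph{$s$-cells}. These partitions become finer as $s$ grows.

The number of $s$-cuts separating $x$ from $y$ is Poisson with mean $sD(x,y)$. By Fubini's theorem, $P$ and $Q$ are therefore almost surely carried by the countably many $s$-cells that are separated from a fixed base point by finitely many $s$-cuts. Moreover, $x$ and $y$ share an $s$-cell with probability $\ell_s(x,y)$, so
\begin{equation}\label{eq:cells}
\E\sum_{s\text{-cells }A}\big(P(A)-Q(A)\big)^2=d_{\ell_s}(P,Q)^2.
\end{equation}

\emph{The coupling.} Given $\Pi$, go through the partitions with $s\in\Sigma$ from the finest to the coarsest, and end with the trivial partition. In each cell, match as much as possible of the remaining masses of $P$ and $Q$, by a multiple of their product measure. Once level $s$ has been treated, the unmatched mass is
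\[
\Delta_s:=\sum_{s\text{-cells }A}\big(P(A)-Q(A)\big)_+.
\]
Draw $(X,Y)$ from this coupling, which depends measurably on $\Pi$. Then $X$ and $Y$ lie in different $s$-cells with probability at most $\E\Delta_s$. Their conditional laws given $\Pi$ are $P$ and $Q$, so each of them is independent of $\Pi$.

\emph{Compatible cells.} Fix $s$. Call a point, or its $s$-cell, \emph{compatible} with $z\in S$ if no $s$-cut with $|g(z)-v|>1/s$ separates it from $z$. The number $M$ of $s$-cuts with $|g(z)-v|\le1/s$ is Poisson with mean $2$. At most $2^M$ cells are compatible with $z$, and $\E2^M=e^2$.

A fixed point $x$ is compatible with $z$ with probability $e^{-h}$, where $h=\E(sD(x,z)|G_1|-1)_+$. Jensen's inequality and a Gaussian integral give
\[
h\ge sD(x,z)-1,\qquad\text{and}\qquad h\le\E\big[|G_1|;\,|G_1|>\lambda\big]=e^{-\lambda^2/\pi}\quad\text{if }D(x,z)\le\tfrac1{\lambda s}.
\]
Let $Z$ be a $D$-nearest point of $S$ to $X$. Let $B$ be the event that $D(X,Z)>1/(\lambda s)$ or that $X$ is not compatible with $Z$. Since $X$ is independent of $\Pi$,
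\[
\Pr(B)\le P\Big(D(\cdot,S)>\tfrac1{\lambda s}\Big)+e^{-\lambda^2/\pi}.
\]
In the sum defining $\Delta_s$, apply the Cauchy--Schwarz inequality to the cells compatible with some point of $S$, and bound the other terms by $P(A)$. With \eqref{eq:cells}, this gives
\[
\E\Delta_s\le e\sqrt{|S|}\;d_{\ell_s}(P,Q)+\Pr(B).
\]
Finally, suppose that $B$ fails, that $X$ and $Y$ share an $s$-cell, and that $D(X,Y)>t+1/(\lambda s)$. Then $Y$ is compatible with a point of $S$ at $D$-distance more than $t$ from it. Since $Y$ is independent of $\Pi$, this has probability at most $|S|e^{1-st}$. Adding $\Pr(B)$ and $\E\Delta_s$ concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Write $\Phi:=\Phi_P(\delta)$. Let $J\ge1$ be minimal with $4^{-J}\le\delta$, so that $J\le L$. Take the coupling of Lemma~\ref{lem:coupling} for $\Sigma=\{2,4,\dots,2^J\}$. For $1\le j\le J$, set
\[
s:=2^j,\qquad\lambda:=\sqrt{\pi L},\qquad t:=3L/s,\qquad r:=(\lambda s)^{-2}<1,
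\]
and choose $S$ with
\[
\delta\sqrt{|S|}+P\big(\rho(\cdot,S)>r\big)\le2\tau_P(r,\delta)\le\min(4,2\Phi/r).
\]
Then $|S|\le16/\delta^2$, so the last two terms in the lemma add up to at most $3\delta\le3\Phi$. Also, $d_{\ell_s}(P,Q)\le(j+1)\delta\le2L\delta$, and $D(x,S)>1/(\lambda s)$ implies $\rho(x,S)>r$. With $t_j:=4L2^{-j}$, we obtain
\[
\Pr[D(X,Y)>t_j]\le4eL\Phi/r+3\Phi\le CL^24^j\Phi.
\]
Since $t_0\ge1$,
\[
\E\min\big(1,D(X,Y)^2\big)\le t_J^2+\sum_{j=1}^Jt_{j-1}^2\Pr[D(X,Y)>t_j]\le16L^2\delta+CJL^4\Phi\le CL^5\Phi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:suff}]
Under \eqref{eq:NT}, we have $\psi\le1$ and $\rho\le\delta+c^{-1}L(\delta)^b\psi$. Theorem~\ref{thm:suff} then gives $\omega_{k_\psi}(P,\delta)\le(1+Cc^{-1}L^{5+b})\Phi_P(\delta)$, and Theorem~\ref{thm:rate}(i) yields uniform optimality. If $d\in\N$, take $\psi=d$, so that $\min(1,\psi)=\rho$.
\end{proof}

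\begin{remark}[On the logarithms]\label{rem:log}
We do not claim that the exponent $5$ is sharp, and the upper bound in \eqref{eq:opt} is uninformative for targets with $\Phi_P(\delta)\ge L^{-5}$. However, no kernel attains $\Phi_P$ without a logarithmic loss, even when $P$ is uniform on $[0,1]^3$ and $\Phi_P(\delta)\asymp\delta^{2/3}$.

To see this, let $h_A$ equal $1$ on one half of the dyadic cube $A$, $-1$ on the other half, and $0$ outside $A$. These functions are orthogonal in $L^2(P)$, and $h\mapsto f_{hP}$ has Hilbert--Schmidt norm at most $1$. Hence $\sum_j8^j\sum_{A\text{ of side }2^{-j}}\|f_{h_AP}\|^2\le1$, and the inner sum is at most $\delta_j^2:=8^{-j}/j$ for infinitely many $j$. For such $j$ and suitable signs, $Q=(1+\sum_A\pm h_A)P$ has $d_k(Q,P)\le\delta_j$. It vanishes on half of each cube of side $2^{-j}$, so $W(Q,P)\gtrsim2^{-j}\asymp L(\delta_j)^{1/3}\Phi_P(\delta_j)$.
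\end{remark}

\section{Necessary condition for an optimal kernel}\label{sec:nec}

We can now state the characterization.

\begin{theorem}\label{thm:main}
For a complete separable metric space, the following are equivalent.
\begin{enumerate}
\item There is an optimal kernel.
\item There is a uniformly optimal, continuous kernel that metrizes weak convergence.
\item The metric is of negative type up to logarithms, that is, \eqref{eq:NT} holds for some $\varphi$, $b$ and $c$.
\end{enumerate}
\end{theorem}

\begin{remark}[Compactness is not sufficient]\label{rem:compact}
Unlike in Theorem~\ref{thm:source}, the dividing line is not compactness. Let $(\Gamma_j)_{j\ge0}$ be $3$-regular expander graphs. Give the edges of $\Gamma_j$ length $4^{-j}$ and truncate its path metric at $2^{-j}$. Take $\Gamma_j$ so large that at least half of its pairs are at distance $2^{-j}$. Place $\Gamma_i$ at distance $2^{-i}$ from all later graphs and from one additional point. The resulting space is compact. By the spectral gap, every $\psi\in\N_\rho$ has average $O(4^{-j})$ over the pairs of $\Gamma_j$. So \eqref{eq:NT} fails and no kernel is optimal.
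\end{remark}

The difficult implication is (i)$\Rightarrow$(iii). An optimal kernel is only assumed to be measurable, and its constants may depend on the target, so its own feature map need not satisfy \eqref{eq:NT}. We argue by contraposition, one scale at a time. For $\eps\in(0,1]$, let
\[
A_\eps:=\{(x,y):\eps\le\rho(x,y)\le2\eps\}.
\]
Call $(\eps,K)$ an \emph{obstruction} if $K\ge\max(32,L(\eps))$ and no $\psi\in\N_\rho$ satisfies $\psi\ge\eps K^{-5}$ on all of $A_\eps$.

We need three lemmas. The first shows that, at an obstruction, a small blur makes distant points indistinguishable for all kernels. The second assembles many blurred points into a simple target at which a given kernel performs poorly. The third combines infinitely many such targets into one.

\begin{lemma}\label{lem:blur}
Let $(\eps,K)$ be an obstruction and $r:=\eps/K$. There are a finitely supported probability measure $\nu$ on $A_\eps$ and finitely supported probability measures $P_x$, each carried by the closed ball of radius $r$ around $x$, such that
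\begin{enumerate}
\item $\nu(\psi)<\eps K^{-5}$ for every $\psi\in\N_\rho$;
\item $\int d_k(P_x,P_y)^2\dd\nu(x,y)\le25/K^2$ for every kernel $k$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pair}
Let $(\eps,K)$ be an obstruction and $r:=\eps/K$. For every kernel $k$, there are finitely supported probability measures $P,Q$ with
\[
d_k(P,Q)\le r\qquad\text{and}\qquad W(P,Q)\ge\eps/16,
\]
such that, for every $R\in[r,1]$, the support of $P$ is covered by at most $909/R^2$ closed balls of radius $R$.
\end{lemma}

\begin{lemma}\label{lem:glue}
Let $(\eps_n,K_n)_{n\ge1}$ be obstructions with $r_n:=\eps_n/K_n\to0$. For every kernel $k$, there is a target $P$ such that, for infinitely many $n$,
\[
\Phi_P(r_n)\le60\,r_n\sqrt{L(r_n)}\qquad\text{and}\qquad\omega_k(P,r_n)\ge2^{-n-4}\eps_n.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blur}]
\emph{Duality.} For a finite set $F\subset\X$, let $V(F)$ be the supremum of the numbers $\theta$ for which some function $\psi$ of negative type on $F$ satisfies $\psi\le\rho$ on $F^2$ and $\psi\ge\theta$ on $A_\eps\cap F^2$. Some $F$ has $V:=V(F)<\eps K^{-5}$. Otherwise, a pointwise cluster point of the corresponding functions, which exists by Tychonoff's theorem, would contradict the definition of an obstruction.

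For this $F$, the problem is convex and finite-dimensional. Its inequality constraints, taken off the diagonal, hold strictly at $\psi=0$, $\theta=-1$. Lagrange duality thus gives weights $w\ge0$ on the pairs of distinct points of $F$, and $\nu\ge0$ on $A_\eps\cap F^2$, such that
\[
V=\sup_{\theta,\psi}\big\{\theta+\nu(\psi-\theta)+w(\rho-\psi)\big\},
\]
where $\theta\in\R$ and $\psi$ is any function of negative type on $F$. We may take $w$ and $\nu$ symmetric. Since the supremum is finite, $\nu$ is a probability measure and
\begin{equation}\label{eq:poincare}
\nu(\psi)\le w(\psi)\quad\text{for all $\psi$ of negative type on $F$},\qquad w(\rho)=V.
\end{equation}
This proves (i).

\emph{Random walk.} Let $\nu_1$ be the marginal of $\nu$, and let $\mu$ be the sum of $\nu_1$ and the uniform probability measure on $F$. Consider the continuous-time Markov chain on $F$ that jumps from $x$ to $y$ at rate $w(x,y)/\mu(x)$. It is reversible with respect to $\mu$. Denote its generator by $\mathcal G$, and let $p_x$ be its law at time $t:=K^2$ when started from $x$. Stationarity and the triangle inequality give
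\[
\sum_x\mu(x)\int\rho(x,y)\dd p_x(y)\le t\,w(\rho)=tV.
\]
Since $\nu_1\le\mu$, the escape probability $\eta(x):=p_x(\rho(x,\cdot)>r)$ satisfies
\[
\nu_1(\eta^2)\le\nu_1(\eta)\le tV/r\le K^{-2}.
\]
Let $P_x$ be $p_x$ conditioned on the closed ball of radius $r$ around $x$, which has positive $p_x$-mass. Then $d_k(P_x,p_x)\le2\eta(x)$ for every kernel $k$.

The RKHS-valued function $\Psi(x):=f_{p_x}$ is the image of $x\mapsto k(\cdot,x)$ under $e^{t\mathcal G}$. The operator $-\mathcal G$ is self-adjoint and non-negative on $L^2(\mu)$. Applying the spectral theorem coordinatewise, we get
\[
\sum_{x,y}w(x,y)\|\Psi(x)-\Psi(y)\|^2=2\langle\Psi,-\mathcal G\Psi\rangle_{L^2(\mu)}\le2\Big(\sup_{\lambda\ge0}\lambda e^{-2t\lambda}\Big)\sum_x\mu(x)k(x,x)\le\frac2{et}\le K^{-2}.
\]
The function $\|\Psi(x)-\Psi(y)\|^2=d_k(p_x,p_y)^2$ is of negative type. By \eqref{eq:poincare}, its $\nu$-integral is at most $K^{-2}$. By Minkowski's inequality, the $L^2(\nu)$-norm of $d_k(P_x,P_y)$ is at most $(1+2+2)/K$, which is (ii).
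\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Take $\nu$ and $(P_x)$ from Lemma~\ref{lem:blur}. Call a pair $(x,y)$ in the support of $\nu$ \emph{confused} if $d_k(P_x,P_y)\le10/K$. By Markov's inequality, the confused pairs have $\nu$-mass at least $3/4$. Choose a maximal family of confused pairs whose endpoints are all at mutual distance at least $\eps/8$, and let $S$ be the set of these endpoints. By maximality, every confused pair has an endpoint within distance $\eps/8$ of $S$. Put $m:=\lceil100/\eps^2\rceil\le101/\eps^2$.

\emph{Some open ball of radius $\eps/2$ contains at least $2m$ points of $S$.} Suppose not. We contradict Lemma~\ref{lem:blur}(i) with a partition of unity, in the spirit of \citet{lee05}. For $z\in S$, set
\[
\beta:=\frac{8\log(2m+1)}{3\eps},\qquad u_z(x):=e^{\beta(\eps/2-\rho(x,z))_+}-1,\qquad U(x):=2m+\sum_{z\in S}u_z(x).
\]
Let $q(x)$ be the probability vector with mass $u_z(x)/U(x)$ at each $z\in S$ and mass $2m/U(x)$ at one extra symbol.

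We have $u_z(x)-u_z(y)\le\beta\rho(x,y)(u_z(x)+1)$. The left side can be positive only if $u_z(x)>0$, which holds for fewer than $2m$ points $z$. Assuming by symmetry that $U(x)\ge U(y)$, we get
\[
\TV(q(x),q(y))\le\frac1{U(x)}\sum_{z\in S}\big(u_z(x)-u_z(y)\big)_+\le\beta\rho(x,y).
\]
Hence $\psi(x,y):=\TV(q(x),q(y))/\beta$ belongs to $\N_\rho$.

Let $(x,y)$ be confused with, say, $\rho(x,z)\le\eps/8$ for some $z\in S$. Then $u_z(x)\ge2m$, so $q(x)$ gives mass at least $1/2$ to the points of $S$ at distance less than $\eps/2$ from $x$. Since $\rho(x,y)\ge\eps$, the vector $q(y)$ gives them no mass. Thus $\psi(x,y)\ge1/(2\beta)$. As $\log(2m+1)\le6L(\eps)\le6K$,
\[
\nu(\psi)\ge\frac3{8\beta}\ge\frac\eps{43K}>\eps K^{-5},
\]
which is the desired contradiction.

\emph{Construction of $P$ and $Q$.} The family therefore contains $m$ pairs $(x_i,y_i)$ whose endpoints all lie within distance $5\eps/2$ of a single point. Set
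\[
P:=\frac1m\sum_{i=1}^mP_{x_i},\qquad Q:=\frac1m\sum_{i=1}^mP_{y_i}.
\]
If the two endpoints of each pair are swapped independently with probability $1/2$, the mean of $d_k(P,Q)^2$ is at most $100/(K^2m)\le r^2$. We fix an orientation with $d_k(P,Q)\le r$. The supports of $P$ and $Q$ are at distance at least $\eps/8-2r\ge\eps/16$, so $W(P,Q)\ge\eps/16$. If $R\ge3\eps$, one ball of radius $R$ covers the support of $P$. If $r\le R<3\eps$, the $m\le909/R^2$ balls centred at the $x_i$ cover it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let $P_n,Q_n$ be given by Lemma~\ref{lem:pair}. Choose $n_1<n_2<\cdots$ such that $r_{n_i}$ decreases and $L(r_{n_i})$ is at least the total number of atoms of $P_{n_1},\dots,P_{n_{i-1}}$. Put $P:=\sum_{i\ge1}2^{-i}P_{n_i}$. Fix $i$, and write $n:=n_i$, $\delta:=r_n$ and $L:=L(\delta)$.

The probability measure $Q:=P+2^{-i}(Q_n-P_n)$ has $d_k(Q,P)\le\delta$ and $W(Q,P)\ge2^{-i}\eps_n/16$. Since $i\le n$, this gives the bound on $\omega_k$.

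We turn to $\Phi_P$. If $R<\delta$, then $R\,\tau_P(R,\delta)\le2\delta$. If $\delta\le R\le1$, let $N:=\lceil2L\rceil\le3L$. Let $S$ consist of the atoms of $P_{n_l}$ for $l<i$, and of the centres of the covers of radius $R$ from Lemma~\ref{lem:pair} for $i\le l<i+N$. Then $|S|\le2728L/R^2$ and $P(\rho(\cdot,S)>R)\le2^{-N}\le\delta$. Hence $R\,\tau_P(R,\delta)\le60\delta\sqrt L$.
\end{proof}

It remains to combine scales. Suppose that, for each $j\ge1$, some $\psi_j\in\N_\rho$ is at least $\theta_j$ on $A_{2^{-j}}$. Then
\begin{equation}\label{eq:sum}
\psi:=\sum_{j\ge1}\frac{\psi_j}{j(j+1)}\in\N_\rho\qquad\text{and}\qquad\psi\ge\frac{\theta_j}{j(j+1)}\quad\text{on }A_{2^{-j}}.
\end{equation}
The sets $A_{2^{-j}}$ cover all pairs of distinct points, and $j+1\le2L(\rho(x,y))$ on $A_{2^{-j}}$. So if $\theta_j\ge c'2^{-j}(j+1)^{-b'}$ for some $c'>0$ and $b'\ge0$, then \eqref{eq:NT} holds with $b=b'+2$.

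\begin{proof}[Proof of Theorem~\ref{thm:main}]
(iii)$\Rightarrow$(ii). Let $k_0$ be a continuous kernel that metrizes weak convergence \citep{guilbart78}. For instance, take $k_0(x,y)=\sum_{i\ge1}2^{-i}h_i(x)h_i(y)$, where $(h_i)$ is a convergence determining sequence of continuous functions bounded by $1$. With $k_\psi$ from Corollary~\ref{cor:suff}, the kernel $k:=(k_\psi+k_0)/2$ is bounded and continuous, and $d_{k_0}\le\sqrt2d_k$. It therefore metrizes weak convergence. Since $d_{k_\psi}\le\sqrt2d_k$, it is uniformly optimal by \eqref{eq:scale}.

(ii)$\Rightarrow$(i) is immediate.

(i)$\Rightarrow$(iii). Suppose that (iii) fails. For every $n\ge1$, there is then some $j_n\ge1$ such that
\[
(\eps_n,K_n):=\big(2^{-j_n},B_n^{\,n}\big),\qquad B_n:=32(j_n+1)\ge64,
\]
is an obstruction. Indeed, if there were none for some $n$, then \eqref{eq:sum} would give \eqref{eq:NT} with $b=5n+2$. We have $r_n:=\eps_n/K_n\to0$ and $L(r_n)\le(n+1)B_n$.

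Let $k$ be any kernel. Take $P$ from Lemma~\ref{lem:glue} and $\kappa_P$ from Theorem~\ref{thm:rate}. For infinitely many $n$,
\[
\omega_{\kappa_P}(P,r_n)\le Cr_nL(r_n)^3\qquad\text{and}\qquad\omega_k(P,r_n)\ge2^{-n-4}B_n^{\,n}\,r_n.
\]
Along these $n$, for every fixed $a\ge0$,
\[
\frac{\omega_k(P,r_n)}{L(r_n)^a\,\omega_{\kappa_P}(P,r_n)}\ge\frac{B_n^{\,n-a-3}}{C\,2^n(n+1)^{a+3}}\longrightarrow\infty.
\]
So $k$ is not optimal.
\end{proof}

\section{General case: spaces without an optimal kernel}\label{sec:general}

When \eqref{eq:NT} fails, one may still hope for a kernel whose modulus is bounded by some function of the best rate. This also has a geometric characterization. Recall that $\X$ \emph{embeds uniformly} into a Hilbert space if there is an injection $\varphi$ into one such that $\varphi$ and $\varphi^{-1}$ are uniformly continuous.

\begin{theorem}\label{thm:uniform}
Let $\X$ be a complete separable metric space.
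\begin{enumerate}
\item If $\X$ embeds uniformly into a Hilbert space, there are a continuous kernel $k$ and a non-decreasing function $H$ with $H(0+)=0$ such that $\omega_k(P,\delta)\le H(L^5\Phi_P(\delta))$ for all $P$ and all $\delta\in(0,1]$.
\item Otherwise, for every kernel $k$ and every function $g$ with $g(0+)=0$, there are a target $P$, a kernel $\kappa$ and a sequence $\delta_n\to0$ such that
\[
\omega_k(P,\delta_n)\ge g(\delta_n)\qquad\text{and}\qquad\omega_\kappa(P,\delta_n)\le C\delta_n\log^3(e/\delta_n).
\]
\end{enumerate}
\end{theorem}

No kernel has a modulus below $\delta/4$ at any target. So at the accuracies $\delta_n$, the target in (ii) is nearly as easy as a target can be. The space of Remark~\ref{rem:compact} embeds uniformly, as does every compact metric space. Case (i) is thus strictly larger than the class in Theorem~\ref{thm:main}.

\begin{proof}
We first show that uniform embeddability is equivalent to the following property:
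\begin{quote}
$(*)$\quad for every $j\ge1$, some $\psi_j\in\N_\rho$ is bounded away from $0$ on $A_{2^{-j}}$.
\end{quote}
Under $(*)$, the function $\psi$ of \eqref{eq:sum} satisfies $\psi\le\rho$ and $\theta(t):=\inf\{\psi(x,y):\rho(x,y)\ge t\}>0$ for all $t\in(0,1]$. Its map $\varphi$ is therefore a uniform embedding.

Conversely, let $\varphi$ be a uniform embedding and suppose that $(*)$ fails at $\eps=2^{-j}$. Then $(\eps,K)$ is an obstruction for all large $K$. Apply Lemma~\ref{lem:blur} to $k(x,y)=\exp(-\|\varphi(x)-\varphi(y)\|^2)$. It gives a pair $(x,y)\in A_\eps$, depending on $K$, with $d_k(P_x,P_y)\le5/K$. By uniform continuity of $\varphi$, both $d_k(P_x,\delta_x)$ and $d_k(P_y,\delta_y)$ tend to $0$ as $K\to\infty$. Hence $d_k(\delta_x,\delta_y)\to0$, so $\|\varphi(x)-\varphi(y)\|\to0$ while $\rho(x,y)\ge\eps$. This contradicts the uniform continuity of $\varphi^{-1}$.

(i) With $\psi$ and $\theta$ as above, $\rho\le t+\psi/\theta(t)$ for every $t\in(0,1]$. Theorem~\ref{thm:suff} gives the claim for $k=k_\psi$ and $H(u):=\inf_t\{t+Cu/\theta(t)\}$.

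(ii) Property $(*)$ fails at some $\eps=2^{-j}$. Choose $K_n\to\infty$ so large that $(\eps,K_n)$ is an obstruction and $g(\eps/K_n)\le2^{-n-4}\eps$. Then apply Lemma~\ref{lem:glue}, and take $\kappa=\kappa_P$ from Theorem~\ref{thm:rate}.
\end{proof}

For Banach spaces there is no intermediate case. Let $L^0$ denote the space of random variables on a probability space, with convergence in probability. We use two classical results.
\begin{itemize}[noitemsep]
\item A Banach space embeds uniformly into a Hilbert space if and only if it is isomorphic to a subspace of some $L^0$, and it then has cotype $2$ (\citealp{amm85}; \citealp[Ch.~8]{benyamini00}).
\item If $T$ is a continuous linear map from a Banach space to $L^0$ and $\alpha>0$, there are an event $\Omega'$ of probability at least $1-\alpha$ and a constant $M\ge1$ such that $\Pr(\Omega'\cap\{|Tv|>u\})\le M\|v\|/u$ for all $v$ and all $u>0$ (Nikishin's theorem; \citealp[III.H]{wojtaszczyk91}).
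\end{itemize}

\begin{corollary}\label{cor:banach}
A non-zero separable Banach space has an optimal kernel if and only if it is isomorphic to a subspace of $L^0$. If it is not, the conclusion of Theorem~\ref{thm:uniform}\textup{(ii)} holds. In particular, Hilbert spaces and $L^p[0,1]$ with $1\le p\le2$ have uniformly optimal kernels, whereas Theorem~\ref{thm:uniform}\textup{(ii)} applies to $C[0,1]$, $c_0$ and $L^p[0,1]$ with $2<p<\infty$.
\end{corollary}

\begin{proof}
If the space is not isomorphic to a subspace of $L^0$, it does not embed uniformly, so Theorem~\ref{thm:uniform}(ii) applies. Taking $g(\delta)=\sqrt\delta$ shows that no kernel is optimal.

Now let $T$ be an isomorphic embedding into $L^0$. No sequence of unit vectors has images tending to $0$ in probability. So there is $\alpha>0$ with $\Pr(|Tv|\ge\alpha\|v\|)\ge2\alpha$ for all $v$. Take $\Omega'$ and $M$ from Nikishin's theorem and, for $\eps\in(0,1]$, let
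\[
\psi^\eps(x,y):=\frac\eps{2M}\,\E\Big[\mathbf 1_{\Omega'}\Big(1-e^{-|T(x-y)|^2/\eps^2}\Big)\Big].
\]
This function is of negative type and at most $1$. The expectation is at most
\[
\int_0^12u\,\Pr\big(\Omega'\cap\{|T(x-y)|>\eps u\}\big)\dd u\le2M\|x-y\|/\eps,
\]
so $\psi^\eps\in\N_\rho$. On $A_\eps$ we have $\psi^\eps\ge\eps\alpha(1-e^{-\alpha^2})/(2M)$. By \eqref{eq:sum}, condition \eqref{eq:NT} holds with $b=2$, and Theorem~\ref{thm:main} applies.

Finally, Hilbert spaces and $L^p$ with $p\le2$ embed into $L^0$ through stable random variables, and the other spaces listed do not have cotype $2$.
\end{proof}

\section{Conclusion}

Every Polish space carries kernels that metrize weak convergence. Whether one of them can do so at the best rate for all targets is decided by the metric, which must be of negative type up to logarithms. Where this holds, adapting a bounded kernel to the target improves its modulus by logarithmic factors at most. Where it fails, every fixed kernel loses more than that at some target, and on $C[0,1]$, the usual space of continuous paths, the loss is arbitrarily large. We leave open the exact power of the logarithm in \eqref{eq:opt}, which matters for targets whose best rate is itself logarithmic.

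\begin{thebibliography}{99}\small

\bibitem[Aharoni et~al.(1985)]{amm85}
I.~Aharoni, B.~Maurey and B.~S. Mityagin. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. \emph{Israel J. Math.}, 52, 1985.

\bibitem[Andoni et~al.(2018)]{akr18}
A.~Andoni, R.~Krauthgamer and I.~Razenshteyn. Sketching and embedding are equivalent for norms. \emph{SIAM J. Comput.}, 47, 2018.

\bibitem[Assouad(1983)]{assouad83}
P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111, 1983.

\bibitem[Barp et~al.(2024)]{barp24}
A.~Barp, C.-J. Simon-Gabriel, M.~Girolami and L.~Mackey. Targeted separation and convergence with kernel discrepancies. \emph{JMLR}, 25, 2024.

\bibitem[Benyamini and Lindenstrauss(2000)]{benyamini00}
Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis}. AMS, 2000.

\bibitem[Charikar(2002)]{charikar02}
M.~Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.

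\bibitem[Colasanto et~al.(2026)]{colasanto26}
F.~Colasanto, M.~Focardi, M.~Fornasier and F.~Mattesini. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

\bibitem[Dudley(1969)]{dudley69}
R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.

\bibitem[Gretton et~al.(2012)]{gretton12}
A.~Gretton, K.~Borgwardt, M.~Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{JMLR}, 13, 2012.

\bibitem[Guilbart(1978)]{guilbart78}
C.~Guilbart. \emph{\'Etude des produits scalaires sur l'espace des mesures}. Thesis, Lille, 1978.

\bibitem[Indyk and Thaper(2003)]{indyk03}
P.~Indyk and N.~Thaper. Fast image retrieval via embeddings. In \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.

\bibitem[Khot and Naor(2019)]{khot19}
S.~Khot and A.~Naor. The Andoni--Krauthgamer--Razenshteyn characterization of sketchable norms fails for sketchable metrics. In \emph{SODA}, 2019.

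\bibitem[Lee and Naor(2005)]{lee05}
J.~R. Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160, 2005.

\bibitem[Linial et~al.(1995)]{llr95}
N.~Linial, E.~London and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 1995.

\bibitem[Modeste and Dombry(2024)]{modeste24}
T.~Modeste and C.~Dombry. Characterization of translation invariant MMD on $\R^d$ and connections with Wasserstein distances. \emph{JMLR}, 25(237), 2024.

\bibitem[O'Reilly and Tran(2022)]{oreilly22}
E.~O'Reilly and N.~M. Tran. Stochastic geometry to generalize the Mondrian process. \emph{SIAM J. Math. Data Sci.}, 4, 2022.

\bibitem[Pegoraro(2026)]{pegoraro26}
M.~Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715, 2026.

\bibitem[Rahimi and Recht(2007)]{rahimi07}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

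\bibitem[Schoenberg(1938)]{schoenberg38}
I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem[Simon-Gabriel et~al.(2023)]{simon23}
C.-J. Simon-Gabriel, A.~Barp, B.~Sch\"olkopf and L.~Mackey. Metrizing weak convergence with maximum mean discrepancies. \emph{JMLR}, 24(184), 2023. arXiv:2006.09268.

\bibitem[Sriperumbudur(2016)]{sri16}
B.~K. Sriperumbudur. On the optimal estimation of probability measures in weak and strong topologies. \emph{Bernoulli}, 22, 2016.

\bibitem[Sriperumbudur et~al.(2010)]{sri10}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf and G.~Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{JMLR}, 11, 2010.

\bibitem[Vayer and Gribonval(2023)]{vayer23}
T.~Vayer and R.~Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. \emph{JMLR}, 24, 2023.

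\bibitem[Weed and Bach(2019)]{weed19}
J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.

\bibitem[Wojtaszczyk(1991)]{wojtaszczyk91}
P.~Wojtaszczyk. \emph{Banach Spaces for Analysts}. Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
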